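# Limits of the ternary test in non-convex bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noll's bundle method uses a ternary test to speed up the increase of the proximity control parameter. We study this test for the downshift oracle, without second order term and without recycling of planes between serious steps. For every finite threshold of the test, and for a large initial proximity parameter, we give two convex examples of failure. With working models of three planes the inner loop may turn forever at a non-critical point. With complete memory the serious iterates may converge to a non-critical point. For Lipschitz, uniformly lower $C^1$ functions which are bounded below, we recover convergence when each inner loop keeps all its cuts and the large multiplier safeguard is used. For a large safeguard, also taken as initial value, the worst-case cost at a fixed accuracy is then doubly exponential in the dimension. Without the test it is bounded independently of the dimension.

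**Keywords.** Non-smooth optimization, bundle method, proximity control, counterexample, complexity.

**AMS classification.** 49J52, 65K05, 90C26, 90C60.

## 1 Introduction

The bundle algorithm of Noll [11] addresses the program

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ locally Lipschitz. It adds two elements to the method of Noll, Prot and Rondepierre [13]. One is the cutting plane oracle. The other is the *ternary test*, which doubles the proximity control parameter $\tau$ when the new cutting plane promises a decrease that $f$ does not deliver.

Convergence with the test is stated in [11, Theorem 1] under a safeguard, which caps $\tau$ after each serious step. Without the safeguard, [11, Corollary 1] asserts one critical accumulation point. For strong oracles [11, Theorem 2] makes all accumulation points critical, but only with the test switched off. Whether this restriction can be lifted is left open in [11, Remark 15].

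We show that it cannot, and that the safeguard alone does not make the test safe either. In the setting of section 2 our results are as follows.

1. If only the three planes required in [11] are kept, the inner loop can be infinite at a non-critical point of a convex polyhedral function of two variables (Theorem 1). This contradicts [11, Lemmas 5 and 6], and the method stalls under the hypotheses of [11, Theorem 1].
2. Without the safeguard, the serious iterates can converge to a non-critical point of a convex function of three variables, however many cuts the inner loop keeps (Theorem 2). This answers [11, Remark 15] and contradicts [11, Corollary 1].
3. With the safeguard and all cuts of the inner loop, the method converges for Lipschitz, uniformly lower $C^1$ functions which are bounded below. A fixed accuracy costs at most $\exp(\exp(O(n)))$ trial steps. Without the test the bound is independent of $n$ (Theorem 3).
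4. The double exponential is attained by convex functions (Theorem 4).

In all examples the initial value of $\tau$ is large compared with the downshift constant. They do not affect the results of [11] when the test is switched off, nor the later algorithms [1, 3], which do not use it.

Zigzagging towards a non-optimal kink goes back to Wolfe [14]; see also [1, 2, 6]. Those examples concern steps based on first order information at the current point, a defect which null steps are meant to cure. We reuse the zigzag in sections 4 and 6. Closest to Theorem 1 is the failure of aggregation in trust regions without second order term [12]. Under proximity control, Kiwiel's aggregation [7] is known to be safe for convex $f$ if $\tau$ does not grow too fast during null steps [6, Chapter XV]. Dimension-free complexity bounds for other proximal bundle methods are given in [4, 8] for convex and in [9, 10] for weakly convex functions. We know of no earlier counterexample or complexity bound for the ternary test.

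## 2 Elements of the algorithm

We use Algorithm 1 of [11] with $Q_j=0$ and $P_j=I$. Its parameters are $0<\gamma<\widetilde\gamma<\Gamma<1$, a threshold $\widehat\gamma<1$, a downshift constant $c>0$, a cap $0<T\le\infty$, and an initial value $\tau_1^\sharp>0$. We write $t=1/\tau$.

### 2.1 Cutting planes

At the serious iterate $x$, a *plane* $(g,e)$ is the affine function $f(x)-e+g^\top(\cdot-x)$. The exactness plane is $(g_0,0)$, where $g_0\in\partial f(x)$.

Given a trial step $y$ and $g\in\partial f(y)$, put $r=\|y-x\|$ and $\lambda=f(x)-f(y)+g^\top(y-x)$. The cutting plane $m$, or *cut*, is the tangent at $y$ lowered by $s=[-\lambda]_++cr^2$. It is therefore the plane

$$(g,e),\qquad e=[\lambda]_++cr^2. \tag{2}$$

For convex $f$ we have $s=cr^2$, and this oracle is strong [11, Proposition 7].

### 2.2 Tangent program

The working model $\phi$ is the maximum of a finite set of planes, the *bundle*. The trial step $y$ minimizes $\phi+\frac\tau2\|\cdot-x\|^2$. By duality $y=x-tG$, where the *aggregate plane* $(G,tE)$ minimizes

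$$\Psi_\tau(g,e)=\tfrac12\|g\|^2+\tau e$$

over the convex hull of the bundle. The predicted decrease is

$$\delta=f(x)-\phi(y)=tD,\qquad D=\|G\|^2+E,$$

and every plane of the bundle satisfies

$$g^\top G+\tau e\ge D. \tag{3}$$

Each inner loop starts with the exactness plane alone. After a null step, the new bundle must contain the exactness plane, the aggregate plane and the new cut. It may also keep older planes of the same inner loop. We call the bundle *minimal* if it keeps none of them, and *complete* if it keeps them all.

### 2.3 Management of proximity control

The three test quotients are

$$\rho=\frac{f(x)-f(y)}{\delta},\qquad \widetilde\rho=\frac{f(x)-m(y)}{\delta},\qquad \widehat\rho=\frac{f(x)-f(y)}{f(x)-m(y)}.$$

If $\rho\ge\gamma$, then $y$ is the next serious iterate. In that case $\tau$ is halved if $\rho\ge\Gamma$, and is afterwards replaced by $\min\{\tau,T\}$. The case $T<\infty$ is the *safeguard*, and $T=\infty$ is *complete memory*.

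If $\rho<\gamma$, then $y$ is a null step. The parameter $\tau$ is doubled if $\widetilde\rho\ge\widetilde\gamma$, or if

$$\widehat\rho<\widehat\gamma\quad\text{and}\quad m(y)<f(x). \tag{4}$$

Otherwise it is unchanged. Rule (4) is the ternary test, and $\widehat\gamma=-\infty$ switches it off.

**Remark 1.** We take (4) from step 6 of the algorithm in [11], in agreement with the proofs given there. The informal display in [11, section 4.6] has the second inequality reversed.

For $\widehat\gamma>-\infty$ the set

$$\Theta=\{\theta\in(0,1):-\theta/(1-\theta)<\widehat\gamma\}$$

is a non-empty open interval. Our main examples rest on the following observation.

**Lemma 1.** *Let $f$ be convex. If a trial step $y\neq x$ satisfies $f(y)-f(x)=\theta c\|y-x\|^2$ with $\theta\in\Theta$, then it is a null step and $\tau$ is doubled.*

**Proof:** We have $\rho<0$, $f(x)-m(y)=(1-\theta)cr^2>0$, and $\widehat\rho=-\theta/(1-\theta)$. □

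## 3 An infinite inner loop

When $\tau$ doubles, the error of the aggregate plane counts twice as much in $\Psi_\tau$. In the following example this causes the weight of the old planes to be halved at every step. Information is then lost as fast as the cuts supply it.

**Theorem 1.** *Let $\widehat\gamma>-\infty$, let the bundle be minimal, and let $c/\tau_1^\sharp$ be sufficiently small, depending only on $\widehat\gamma$. There exist a coercive function $f:\mathbb R^2\to\mathbb R$, the maximum of four affine functions, and $g_0\in\partial f(0)$, such that $0\notin\partial f(0)$ and the inner loop at $x^1=0$ with exactness plane $(g_0,0)$ never ends.*

**Proof:** Fix $\theta\in\Theta$. Put $t_1=t_2=1/\tau_1^\sharp$, $t_{k+1}=t_k/2$ for $k\ge2$, and $\eta_k=ct_k$.

i) We first study the recursion generated at $x=0$ by

$$h(y)=\sqrt3\,y_1+3|y_2|.$$

Suppose the aggregate plane at counter $k\ge2$ is $(G_k,t_kE_k)$, where $G_k=(\sqrt3p_k,(-1)^ku_k)$ and $(p_k,u_k,E_k)$ is close to $(1,1,2)$. The cut of $h$ at $y^k=-t_kG_k$ has gradient $(\sqrt3,-3(-1)^k)$ and error $ct_k^2\|G_k\|^2$.

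Minimize $\Psi_{2/t_k}$ on the segment between these two planes. The weight of the old aggregate plane is

$$\nu_k=\frac{12-3p_k+3u_k-2E_k+2\eta_k\|G_k\|^2}{3(p_k-1)^2+(3+u_k)^2},$$

which is close to $\frac12$. The minimizer is given by

$$
\begin{aligned}
p_{k+1}&=1+\nu_k(p_k-1),\\
u_{k+1}&=3-\nu_k(3+u_k),\\
E_{k+1}&=2\nu_kE_k+2(1-\nu_k)\eta_k\|G_k\|^2.
\end{aligned}\tag{5}
$$

Write $(p_k,u_k,E_k)=(1,1,2)+\eta_kZ_k$. For $Z_k=(P,U,W)$ in a bounded set,

$$\nu_k=\tfrac12+\tfrac{\eta_k}{16}(8-3P-U-2W)+O(\eta_k^2).$$

Since $\eta_{k+1}=\eta_k/2$, recursion (5) becomes $Z_{k+1}=\mathcal A(Z_k)+O(\eta_k)$, where

$$\mathcal A(P,U,W)=\Big(P,\ \tfrac12(3P-U+2W-8),\ \tfrac12(-3P-U+2W+24)\Big).$$

The affine map $\mathcal A$ fixes $Z^*=(6-\theta/3,\ 6+\theta,\ 4+2\theta)$. Its linear part has the eigenvalues $1,\frac12,0$, so its powers are bounded.

We now define the sequence by $Z_2=Z^*$ and (5). As $\sum_{k\ge2}\eta_k=2\eta_2$, induction shows for small $\eta_2$ that

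$$Z_k=Z^*+O(\eta_2)\quad\text{uniformly in }k\ge2. \tag{6}$$

ii) Estimate (6) has two consequences. Firstly,

$$\frac{h(y^k)}{c\|y^k\|^2}=\frac{3(u_k-p_k)}{\eta_k\|G_k\|^2}=\theta+O(\eta_2)\in\Theta. \tag{7}$$

Secondly, the numbers $a_k=(\|G_k\|^2+E_k)/(3p_k)$ satisfy

$$a_k=2+\eta_k\Big(\frac{16+4\theta}{3}+O(\eta_2)\Big),$$

so that $a_k<a_2$ for $k>2$. With $g_0=(\sqrt3a_2,0)$ this reads

$$g_0^\top y^k\le G_k^\top y^k-t_kE_k\qquad(k\ge2), \tag{8}$$

with equality for $k=2$.

iii) Put $\ell(y)=4(G_2^\top y-t_2E_2)-3g_0^\top y$ and

$$f(y)=\max\{g_0^\top y,\ h(y),\ \ell(y)+ct_1^2\|g_0\|^2\}.$$

The last piece has gradient $(-2\sqrt3,4)+O(\eta_2)$ and value $-t_1(8+O(\eta_2))$ at the origin. Hence $\partial f(0)$ is the convex hull of $g_0$ and $(\sqrt3,\pm3)$, which does not contain $0$. The origin is interior to the triangle with vertices $(\sqrt3,\pm3)$ and $(-2\sqrt3,4)$, so $f$ is coercive.

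iv) We follow the inner loop. The first trial step is $y^1=-t_1g_0$. There $\ell(y^1)=t_1(4+O(\eta_2))>0$, while the other pieces are negative. So $y^1$ is a null step, its cut is $\ell$, and $\tau$ is unchanged.

By equality in (8), $\ell$ and the exactness plane agree at $y^2$. Moreover $G_2=\frac34g_0+\frac14\nabla\ell$. Thus $y^2$ is the second trial step, and its aggregate plane is $(G_2,t_2E_2)$.

Suppose the loop has reached $y^k$, $k\ge2$, with $\tau=1/t_k$ and aggregate plane $(G_k,t_kE_k)$. At $y^k$ the first piece of $f$ is negative. So is the last one, whose value is

$$(6-4(-1)^k)t_k-8t_1+O(\eta_2t_1)\le-3t_1+O(\eta_2t_1).$$

Hence $f=h$ near $y^k$. By (7) and Lemma 1, $y^k$ is a null step and $\tau$ is doubled. By i), the point $y^{k+1}$ solves the tangent program formed with the aggregate plane and the new cut. By (8), adding the exactness plane does not change this solution or the model value there. This completes the induction. □

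**Remark 2.** Only the first inner loop is involved, so neither the safeguard nor recycling of planes can help.

**Remark 3.** The example locates the gap in [11]. Part (iii) of the proof of Lemma 5 there, and estimate (26), bound the limiting difference quotient of $f$ in a direction $d$ from above by $g_0^\top d$. This is valid for upper $C^1$ functions, but not at a convex kink. In our example $(f(y^k)-f(0))/\|y^k\|\to0$, whereas $g_0^\top y^k/\|y^k\|\to-3$.

## 4 Failure with complete memory

In this section all inner loops are finite. Each of them doubles $\tau$ twice, and the serious step halves it only once.

**Theorem 2.** *Let $\widehat\gamma>-\infty$ and $T=\infty$. There is a coercive $f:\mathbb R^3\to\mathbb R$, the maximum of five convex polynomials of degree at most two, with the following property. For every sufficiently large $\tau_1^\sharp$ there is a starting point from which the serious iterates converge to a non-critical point. This holds for every choice of bundles allowed in section 2.2.*

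**Proof:** Fix $\theta\in\Theta$, and $b\in(0,\frac12]$ with $(1+b^2/3)/(1+b^2)>\Gamma$. Put

$$v=\tfrac12+\tfrac{b^2}6,\qquad a=\frac{9+2b^2}{10b},\qquad q=4\theta c(1+b^2).$$

Let $f=\max\{f_0,f_1,f_2\}$, where

$$
\begin{aligned}
f_0(y)&=y_1+b|y_2|,\\
f_1(y)&=\tfrac12y_1+a|y_2|+y_3+qy_1^2,\\
f_2(y)&=-a'y_3+q'\|y\|^2.
\end{aligned}
$$

The constants $a',q'>0$ will be chosen in ii), independently of $t$. The function $f$ is convex, coercive and even in $y_2$. The origin is not critical, since $(-1,0,\frac14)$ is a descent direction there for all three $f_i$.

Let $X=(\frac12,-\frac b6,0)$, and consider the inner loop at $x=tX$, started with $\tau=1/t$ for small $t$. We have

$$f_0(x)=vt,\qquad f_1(x)=\big(\tfrac25+\tfrac{b^2}{30}\big)t+O(t^2),\qquad f_2(x)=O(t^2).$$

So $f(x)=vt$, and the exactness plane is $y\mapsto g_0^\top y$ with $g_0=(1,-b,0)$.

i) The first trial step is $y^1=t(-\frac12,\frac{5b}6,0)$. Here $f_0<0$ and $f_2=O(t^2)$, while

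$$f_1(y^1)=vt+\tfrac14qt^2=f(x)+\theta c\|y^1-x\|^2.$$

Lemma 1 applies. The cut is

$$m_1(y)=g_0^\top y+p(t)^\top y-(1+\theta)c(1+b^2)t^2,\qquad p(t)=\big(-\tfrac12-qt,\ a+b,\ 1\big).$$

ii) With $\tau=2/t$ the second trial step is $y^2=tY(t)$, where

$$Y(t)=\big(0,\tfrac b3,0\big)-\nu(t)p(t),\qquad \nu(t)=\frac{(a+b)b/3-(1+\theta)c(1+b^2)t}{\|p(t)\|^2}.$$

Indeed, the two planes agree at this point, and the multiplier $2\nu(t)$ of $m_1$ lies in $(0,1)$ because $0<\nu(0)<\frac13$. Notice that $\nu'(0)<0$.

We have $0<Y_1(0)<\frac16$ and $0<Y_2(0)<\frac b3$. Hence $f_0(y^2)\le t/4$ for small $t$, and

$$f_1(y^2)=m_1(y^2)+O(t^2)=g_0^\top y^2+O(t^2)\le t/4+O(t^2).$$

Choose $a'=v/\nu(0)$, and define $q'>0$ by

$$a'\nu'(0)+q'\|Y(0)\|^2=\theta c\|Y(0)-X\|^2.$$

Then $f_2(y^2)=vt+(\theta+O(t))\,c\|y^2-x\|^2$. So $f_2$ is the only active piece at $y^2$, and Lemma 1 applies again. Call the new cut $m_2$.

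iii) Now $\tau=4/t$. At $y^3=x-\frac t4g_0=t(\frac14,\frac b{12},0)$ we find

$$g_0^\top y^3=\big(\tfrac14-\tfrac{b^2}{12}\big)t,\qquad m_1(y^3)=\big(\tfrac15+\tfrac{b^2}{60}\big)t+O(t^2),\qquad m_2(y^3)=O(t^2).$$

No cut, and hence no aggregate plane, exceeds the exactness plane at $y^3$. So $y^3$ is the third trial step. It is the mirror image of $\frac t2X$, whence $f(y^3)=vt/2$ and

$$\rho=\frac{1+b^2/3}{1+b^2}>\Gamma.$$

The step is accepted, and the next inner loop starts with $\tau=2/t$. Up to reflection this is the initial situation with $t/2$ in place of $t$. Therefore $x^j\to0$. □

For thresholds near 1 the failure occurs for the maximum norm, and on an open set of starting points.

**Proposition 1.** *Let $\widehat\gamma>\frac{32}{33}$, $T=\infty$, and let $\tau_1^\sharp$ be sufficiently large. For $f=\|\cdot\|_\infty$ on $\mathbb R^3$ there is a non-empty open set of starting points from which the serious iterates converge to a non-zero point.*

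**Proof:** Consider an inner loop which starts with $\tau=1/t$ at a point $x$ such that, after a permutation of the coordinates,

$$x_1>x_2>x_3>2t,\qquad x_1-x_3\le4ct^2. \tag{9}$$

The first trial step lowers $x_1$ by $t$. The decrease of $f$ is $x_1-x_2=O(t^2)$, and the cut is $y_2-s_2$ with $s_2=ct^2$. This is a null step with $\widehat\rho\le\frac45$, and (4) holds.

The second trial step is $x-\frac t2(\nu,1-\nu,0)$ with $\nu=\frac12+O(t)$. The decrease is $x_1-x_3$, and the cut is $y_3-s_3$ with $ct^2/8\le s_3\le ct^2/4$. This is a null step with $\widehat\rho\le4/(4+\frac18)=\frac{32}{33}$, and (4) holds again.

The third trial step is $y=x-\frac t{12}(1,1,1)+O(t^2)$, where $y_1=y_2-s_2=y_3-s_3$. It has $\rho=1-O(t)>\Gamma$. Since $y_2>y_3>y_1$ and $y_2-y_1=4c(t/2)^2$, the point $y$ satisfies (9) with $t/2$ in place of $t$.

Each serious step has $\ell_1$-length $t/4$. The total length is therefore $1/(2\tau_1^\sharp)$, and the limit has positive coordinates. The set defined by (9) has interior points. □

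## 5 Convergence with complete bundles

Theorems 1 and 2 leave open the combination of a complete bundle with the safeguard. In this section $f$ is $L$-Lipschitz on $\mathbb R^n$ and *uniformly lower $C^1$*, by which we mean

$$f(y')\ge f(y)+g^\top(y'-y)-\omega(\|y'-y\|)\|y'-y\| \tag{10}$$

for all $y,y'$ and $g\in\partial f(y)$. Here $\omega$ is non-decreasing and $\omega(0^+)=0$. Convex functions have $\omega=0$.

Following Goldstein [5], we call $x$ *$\epsilon$-critical* if the convex hull of $\bigcup_{\|y-x\|\le\epsilon}\partial f(y)$ contains a vector of norm at most $\epsilon$. Constants below may depend on $L$, $\omega$, $\epsilon$ and the parameters of the algorithm, but not on $n$. Comparison with the exactness plane gives

$$\tfrac12\|G\|^2+E\le\tfrac12L^2,\qquad D\le L^2. \tag{11}$$

The last part of the next lemma is the usual null step estimate; compare [7, 8].

**Lemma 2.** *Suppose $x$ is not $\epsilon$-critical. Then in the inner loop at $x$:*

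(a) *$\delta\ge\min\{\epsilon^2/(4\tau),\ c\epsilon^3/(4L)\}$.*

(b) *There is a constant $\tau_*$ such that for $\tau\ge\tau_*$ we have $\|G\|\ge\epsilon/2$, and every null step has $\widetilde\rho<\widetilde\gamma$.*

(c) *If $\widetilde\rho<\widetilde\gamma$, some convex combination of the aggregate plane and the new cut lowers $\Psi_\tau$ by at least $(1-\widetilde\gamma)^2D^2/(8L^2)$.*

**Proof:** (a) The aggregate plane is a convex combination of the exactness plane and of cuts. Suppose $tE<c\epsilon^3/(4L)$. By (2), the cuts drawn at distance more than $\epsilon$ from $x$ have total weight below $\epsilon/(4L)$. Replacing their gradients by $g_0$ moves $G$ by at most $\epsilon/2$, and the result has norm greater than $\epsilon$. Hence $\|G\|\ge\epsilon/2$, and (a) follows.

(b) By (11) we are in the case just considered when $\tau$ is large. Moreover $r\le L/\tau$, $\delta\ge\|G\|r$, and $s\le\omega(r)r+cr^2$. So for large $\tau$

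$$\widetilde\rho-\rho=\frac s\delta\le\frac2\epsilon\Big(\omega(L/\tau)+\frac{cL}\tau\Big)\le\widetilde\gamma-\gamma.$$

(c) Along the segment from the aggregate plane to the cut, $\Psi_\tau$ has initial slope $-(1-\widetilde\rho)D$ and second derivative at most $4L^2$. Give the cut the weight $(1-\widetilde\gamma)D/(4L^2)\le1$. □

A *level* consists of all trial steps of one inner loop which use the same $\tau$.

**Lemma 3.** *Let the bundle be complete, and suppose $x$ is not $\epsilon$-critical. There are constants $\tau_{**}$ and $C$ such that at most $C^n$ levels with $\tau\ge\tau_{**}$ end with a doubling.*

**Proof:** Put $\kappa=(1-\widetilde\gamma)^2\epsilon^4/(128L^2)$ and $\eta=2^{-I}\kappa/8$, where the constant $I$ is fixed in iii). Choose $\tau_{**}\ge\tau_*$ such that $cL^2/\tau_{**}\le\eta/2$ and $\omega(L/\tau_{**})\le\eta/(8L)$. We consider only levels with $\tau\ge\tau_{**}$ which end with a doubling. Call such a level *flat* if every cut drawn on it has $\tau e\le\eta$.

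i) We claim that there are no $I$ consecutive flat levels. Suppose there were, and number them $1,\dots,I$. Let $\tau_i,G_i,E_i,D_i$ belong to the last step of level $i$, and put $\Psi_i=\frac12\|G_i\|^2+E_i$. Call the cuts drawn on these levels *new*. Every new cut satisfies $\tau_ie\le\kappa/8$ for all $i\le I$.

Lemma 2 gives a plane $(g,e)$ with $\Psi_{\tau_i}(g,e)\le\Psi_i-\kappa$ and $\tau_ie\le E_i+\kappa/8$. This plane stays in the convex hull of the bundle, so

$$\Psi_{i+1}\le\Psi_i-\tfrac78\kappa+E_i.$$

For a block $J\subset\{1,\dots,I-1\}$ of $N$ consecutive indices, the average $\bar E$ of the $E_i$ therefore satisfies

$$\bar E\ge\frac{7\kappa}8-\frac{L^2}{2N}. \tag{12}$$

ii) Write the aggregate plane of index $i$ as a convex combination of the exactness plane and of cuts. This gives $(G_i,1)=A_i+B_i$, where $A_i$ collects the weighted vectors $(g,1)$ of the new cuts, and $B_i$ those of the other planes. Put $H_i=(G_i,-D_i)$.

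Let $i<l$. The planes in $A_i$ are still in the bundle at index $l$, and those in $B_l$ were already there at index $i$. By (3) and (11),

$$A_i^\top H_l\ge-\kappa/8,\qquad B_l^\top H_i\ge-2^{i-l}E_l\ge-2^{i-l}L^2/2.$$

The vectors $X_i=(A_i,B_i,H_i)$ have norm at most some $R$ which depends only on $L$. Let $J'$ be the block of $N$ indices following $J$, and suppose the averages of the $X_i$ over $J$ and $J'$ differ by at most $\zeta$. Average both inequalities over $J\times J'$, using $\sum_{J\times J'}2^{i-l}\le2$. With bars denoting averages over $J$, we obtain

$$(\bar A+\bar B)^\top\bar H\ge-\frac\kappa8-\frac{L^2}{N^2}-2R\zeta.$$

The left hand side equals $\|\bar G\|^2-\bar D$, which is at most $-\bar E$ by convexity of $\|\cdot\|^2$. Together with (12) this gives

$$\frac{3\kappa}4\le\frac{3L^2}{2N}+2R\zeta. \tag{13}$$

iii) Suitable blocks are found by the standard martingale energy argument. Choose integers $p,M$ with $2^p\ge8L^2/\kappa$ and $M\ge(8R^2/\kappa)^2$, and put $I=2^{p+M}$. Bisect $\{1,\dots,I\}$ through $M$ generations.

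The block averages of the $X_i$ form a martingale bounded by $R$, and its increments are orthogonal. Hence some block has halves $J,J'$ whose averages differ by at most $2R/\sqrt M\le\kappa/(4R)$. Since $N\ge2^p$, the right hand side of (13) is at most $11\kappa/16$. This contradiction proves the claim.

iv) It remains to count the levels which are not flat. On each of them pick a cut with $\tau e>\eta$, drawn at $y=x+rv$ with $\|v\|=1$. Put $q=(f(y)-f(x))/r$. We have $\epsilon/(2\tau)\le r\le L/\tau$. By (2) and the choice of $\tau_{**}$ we get $\lambda\ge\eta/(2\tau)$, so

$$g^\top v\ge q+\eta/(2L).$$

Let $(r',v',q')$ come from another such level, with $r'\ge2r$. Applying (10) to $y$ and $x+r'v$ gives

$$q'+L\|v'-v\|\ge\frac{f(x+r'v)-f(x)}{r'}\ge q+\frac{\eta}{4L}-\omega(r')\ge q+\frac\eta{8L}.$$

The points $(Lv,q)$ and $(Lv',q')$ are thus at least $\eta/(16L)$ apart, and they lie in the ball of radius $2L$ in $\mathbb R^{n+1}$. The radii differ by a factor of at least 2 whenever the levels are at least $\log_2(4L/\epsilon)$ doublings apart. By comparing volumes, at most

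$$\lceil\log_2(4L/\epsilon)\rceil\,(1+64L^2/\eta)^{n+1}$$

levels are not flat. Together with the claim in i), this proves the lemma. □

**Theorem 3.** *Let $f$ be $L$-Lipschitz and satisfy (10), let $f(x^1)-\inf f\le\Delta$, and let $\epsilon>0$. There is a constant $C$, depending only on $L,\omega,\Delta,\epsilon$ and the parameters of the algorithm, such that an $\epsilon$-critical serious iterate is reached within*

(a) *$C$ trial steps, if $\widehat\gamma=-\infty$;*

(b) *$\exp(C^n)$ trial steps, if the bundle is complete and $T<\infty$.*

*In case (b) every inner loop at a non-critical point is finite, and every accumulation point of the serious iterates is critical.*

**Proof:** i) Consider the run up to the first $\epsilon$-critical serious iterate. In case (a), Lemma 2(b) bounds $\tau$ by $\bar\tau=\max\{\tau_1^\sharp,2\tau_*\}$. In case (b), Lemma 3 bounds it by $\bar\tau=2^{C^n}\max\{\tau_1^\sharp,T,2\tau_{**}\}$. By Lemma 2(a) every serious step lowers $f$ by at least

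$$\gamma\min\{\epsilon^2/(4\bar\tau),\ c\epsilon^3/(4L)\}. \tag{14}$$

So there are $O(1+\bar\tau)$ serious steps.

ii) For the same reason, the number of steps accepted with $\tau\le1$ is bounded by a constant. Hence $\tau$ stays above a positive constant, and by Lemma 2(a) so does $D$. A null step which does not double $\tau$ has $\widetilde\rho<\widetilde\gamma$. By Lemma 2(c) and (11), the length of a level is then bounded by a constant. An inner loop has $O(\log(2+\bar\tau))$ levels, which proves both bounds.

iii) In case (b) every inner loop starts with $\tau\le\max\{\tau_1^\sharp,T\}$, whatever happened before. So every inner loop at a point which is not $\epsilon$-critical is finite and gains the amount (14). Consequently only finitely many serious iterates fail to be $\epsilon$-critical.

If $0\notin\partial f(\bar x)$, upper semicontinuity of $\partial f$ gives $\epsilon>0$ such that no point near $\bar x$ is $\epsilon$-critical. The last two assertions follow. □

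## 6 A doubly exponential lower bound

We now show that the dependence on $n$ in Theorem 3(b) has the right form. The idea is to let each cut steer the next trial step into a new direction, and to let it become inactive two doublings later. There is room for exponentially many such directions.

**Theorem 4.** *Let $\widehat\gamma>-\infty$ and $100c\le T=\tau_1^\sharp<\infty$, and let the bundle be complete. There are an absolute constant $c_0>0$ and constants $L,\Delta,n_0$, depending only on $\gamma$ and $T$, with the following property. For every $n\ge n_0$ there exist a convex, coercive, $L$-Lipschitz function on $\mathbb R^n$ and a starting point with optimality gap at most $\Delta$, such that none of the first $\exp(\exp(c_0n))$ serious iterates is 1-critical. The first inner loop alone makes at least $\exp(c_0n)$ null steps.*

**Proof:** i) Let $\alpha>0$ be a small absolute constant. The terms $O(\alpha)$ below have absolute implied constants. Put $K=\lfloor\exp(\alpha^2(n-2)/4)\rfloor-1$, and take $n$ so large that $K\ge3$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_0,\dots,v_K\in\mathbb R^{n-2}$ with $|v_k^\top v_l|\le\alpha$ for $k\ne l$.

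Write points of $\mathbb R^n$ as $(\xi,u,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Let $\sigma_k=1$ for $k<K$ and $\sigma_K=\frac12$. With $b=1/\alpha$ and a large constant $A$, put

$$g_0=(A,-b,0),\qquad a_k=(0,\alpha\sigma_k,v_k-v_{k-1})\quad(1\le k\le K).$$

Then $a_k^\top g_0=-\sigma_k$. Up to $O(\alpha)$, the product $a_k^\top a_l$ equals $2$ for $k=l$, $-1$ for $|k-l|=1$, and $0$ otherwise.

Let $w_1=w_{K+1}=0$, and let $w_2$ be the multiple of $a_1$ with $a_1^\top w_2=\frac12$. For $3\le k\le K$, let $w_k$ be the combination of $a_{k-1}$ and $a_{k-2}$ with

$$a_{k-1}^\top w_k=\tfrac12,\qquad a_{k-2}^\top w_k=0.$$

Up to $O(\alpha)$ the coefficient in $w_2$ is $\frac14$, and those in $w_k$ are $\frac13$ and $\frac16$. In particular they are positive.

ii) Put $t_k=2^{1-k}/T$, and define

$$d_k=-t_k(g_0+w_k),\qquad \psi_k(d)=a_k^\top d-t_k/4.$$

Then

$$\psi_k(d_l)/t_l=\sigma_k-a_k^\top w_l-2^{l-k-2}. \tag{15}$$

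Let $h_k=\psi_k(d_k)/t_k$. By (15) we have $h_1=\frac34$, $h_2=1+O(\alpha)$, and $h_k=\sigma_k+\frac1{12}+O(\alpha)$ for $k\ge3$.

For $l<k$ the value (15) is at most $\sigma_k+O(\alpha)$, and it equals $\frac78$ for $(k,l)=(2,1)$. For $l\ge k+3$ it is at most $\frac76+O(\alpha)-2^{l-k-2}$. Fixing $\alpha$ small enough, we obtain $\frac12\le h_k\le\frac98$ and, for $1\le l\le K+1$,

$$
\psi_k(d_l)\ \begin{cases}
\le\frac{14}{15}h_kt_l,& l<k,\\
=0,& l=k+1,\ k+2,\\
\le-t_k/12,& l\ge k+3.
\end{cases}\tag{16}
$$

iii) Let $\delta_k=-g_0^\top d_k$ and $r_k=\|d_k\|$. Since $ct_k\le\frac1{100}$, for large $A$ we have

$$0.99A^2t_k\le\delta_k\le1.01A^2t_k,\qquad cr_k^2\le1.01\,cA^2t_k^2\le A^2t_k/90.$$

Fix $\theta\in\Theta$ and put

$$\mu_k=\frac{\delta_k-(1-\theta)cr_k^2}{t_kh_k}.$$

Then $\mu_kh_k\le1.01A^2$ and $0.8A^2\le\mu_k\le3A^2$. We fix $A\ge10b$ so large that these estimates hold and $A^2/(A^2+b^2)\ge\gamma$. This choice does not depend on $n$.

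Let $x^1=(0,-\frac12bt_{K+1},0)$, and let $S$ be the reflection $u\mapsto-u$. Define

$$\ell_0(y)=g_0^\top y,\qquad \ell_k(y)=\ell_0(y)+\mu_k\psi_k(y-x^1)+cr_k^2,$$

$$f=\max_{0\le k\le K}\max\{\ell_k,\ \ell_k\circ S\}.$$

This function is convex, with a Lipschitz constant independent of $n$. All its pieces have slope $A$ in the variable $\xi$.

iv) We determine the active piece at $y^l=x^1+d_l$. The $u$-coordinate of $y^l$ lies in $(0,bt_l)$. For $k\ge1$ the slope of $\ell_k$ in $u$ is $\mu_k\alpha\sigma_k-b>0$, so $\ell_k\circ S<\ell_k$ at $y^l$. Also $\ell_0\circ S-\ell_0=2bu\le2b^2t_l$ there. By (16) and the estimates in iii),

$$
(\ell_k-\ell_0)(y^l)\ \begin{cases}
\le0.96A^2t_l,& l<k,\\
=\delta_l+\theta cr_l^2\ge0.99A^2t_l,& l=k,\\
\le17cA^2t_l^2\le0.17A^2t_l,& l=k+1,\ k+2,\\
<0,& l\ge k+3.
\end{cases}
$$

So for $l\le K$ the only active piece at $y^l$ is $\ell_l$.

At $y^{K+1}$ we have $\ell_0\circ S-\ell_0=b^2t_{K+1}$. This exceeds $17cA^2t_{K+1}^2$ once $n$ is large, because $ct_{K+1}\le2^{-K}$. Then $\ell_0\circ S$ is the only active piece there. Since

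$$y^{K+1}=Sx^1-(At_{K+1},0,0), \tag{17}$$

symmetry shows that $\ell_0$ is the only active piece at $x^1$. In particular,

$$f(y^l)-f(x^1)=\theta cr_l^2\qquad(1\le l\le K). \tag{18}$$

v) We claim that the trial steps at $x^1$ are $y^1,\dots,y^{K+1}$, with $\tau=1/t_l$ at step $l$. Suppose this holds before step $l$. By (18) and Lemma 1, the earlier steps were null steps and doubled $\tau$. The working model is therefore

$$\phi(y)=\ell_0(y)+\max\Big\{0,\ \max_{k<l}\mu_k\psi_k(y-x^1)\Big\}.$$

By (16), the exactness plane and the cuts of index $l-1$ and $l-2$, where present, are active at $y^l$. The vector $-d_l/t_l=g_0+w_l$ is a convex combination of their gradients. Indeed, the coefficients of $w_l$ are non-negative with sum below 1, and $\mu_k\ge1$. So $y^l$ solves the tangent program, which proves the claim.

At $y^{K+1}$ we have $\rho=A^2/(A^2+b^2)\ge\gamma$. This step is accepted, and the safeguard resets $\tau$ to $T$. By (17) the next inner loop is a reflected and translated copy of the first. Hence $x^j$ has $\xi$-coordinate $-(j-1)2^{-K}A/T$.

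vi) The first $\lfloor2^KT/A\rfloor$ serious iterates, the unit balls around them, and their trial steps all lie in the ball of radius $2+3A/T$ about the origin. Replace $f$ by $\max\{f,\|\cdot\|-R_0\}$, with $R_0$ so large that nothing changes on a neighbourhood of this ball. Since $f\ge\ell_0$, we can choose $R_0$ independently of $n$.

The new function is convex and coercive, and its optimality gap at $x^1$ is at most $R_0+b^2/T$. On the ball every subgradient has first coordinate $A>1$, so none of these iterates is 1-critical. The theorem follows with $c_0=\alpha^2/5$. □

**Remark 4.** Part v) uses only the two most recent cuts. The lower bound therefore holds for every rule in section 2.2 which keeps them. The bound on the first inner loop holds even if planes are recycled between serious steps.

## 7 Conclusion

The hypothesis $\widehat\gamma=-\infty$ in [11, Theorem 2] cannot be relaxed to any finite threshold. With the test switched on, the safeguard does not by itself prevent stalling, and neither does a complete bundle. In our setting the two together give convergence, but the worst-case cost at a fixed accuracy can be doubly exponential in $n$. We have not determined which bundles between the minimal and the complete one keep the inner loop finite.

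There is a simple remedy. If rule (4) is applied only while $\tau$ is below a fixed bound, the proof of Theorem 3(a) goes through with a larger $\bar\tau$, and the cost is again independent of the dimension.
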